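# A quantitative theory of passive linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove three theorems on finite-dimensional linear time-invariant systems. None assumes controllability or strict passivity. First, a passive system of order $m$ gives up all but a fraction $6m^2\Theta/T$ of its available energy within time $T$, where $\Theta$ is the sum of its time constants under a resistive termination. This is sharp to within a factor of three. Second, the least non-negative solution of the matrix inequality in the positive-real lemma can be found to relative accuracy $\epsilon$ with a number of exact arithmetic operations that is polynomial in the dimensions and in $\log(1/\epsilon)$, whatever the coefficients. Third, the Kreiss matrix theorem extends to systems with inputs and outputs: a family of systems of order $m$ has uniformly bounded and uniformly positive storage matrices if and only if it satisfies a uniform resolvent condition of order $m$. Order $m-1$ does not suffice.

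*Key words:* Passive system; Available energy; Positive-real lemma; Kreiss matrix theorem; Riccati equation; Controllability.

## 1 Introduction

Only a finite amount of energy can ever be drawn from a passive system. Hughes (2017) took this as the definition of passivity, and determined which linear differential systems have the property, without the controllability hypothesis of the classical positive-real lemma. That theory is qualitative. It shows when the available energy is finite, but not how large it is, how long it takes to extract, or how hard it is to compute.

For strictly passive systems, the usual answers involve the spectrum and conditioning of a Hamiltonian matrix. They deteriorate near the boundary of the set of passive systems, where many electric networks lie. They are also of little use for families of systems, such as the Fourier components of a partial differential equation. In this paper we obtain answers whose constants depend only on the dimensions of the system. We refer to them as the *uniform passivity theorem*.

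1. Part 1 (Theorem 6) bounds the energy that cannot be extracted from a passive system in a given time, in terms of its order and its time constants.
2. Part 2 (Theorem 7) approximates the available energy of a passive system to any relative accuracy. The bound on the number of exact arithmetic operations does not depend on the coefficients. No such algorithm exists for the linear quadratic regulator.
3. Part 3 (Theorem 8) combines the positive-real lemma with the Kreiss matrix theorem. For systems of a fixed order, it gives a frequency-domain condition for the existence of storage matrices with uniform bounds. This yields a passivity test for constant coefficient evolution equations on $\mathbb R^d$ (Corollary 9).

All three follow from one construction, in which the optimal input is passed through a scalar filter that cancels its modes.

Section 2 recalls the results on which we build, and Section 3 introduces the energy available through a window. The theorems are stated and compared with earlier work in Section 4. The filters are constructed in Section 5, and the proofs are completed in Section 6. Two appendices collect standard facts in numbered notes.

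We write $\mathbb C_+$ ($\mathbb C_-$) for the open right (left) half plane, $|\cdot|$ for the Euclidean norm, and $M^*$ for the conjugate transpose of $M$. A matrix is *Hurwitz* if its eigenvalues are in $\mathbb C_-$. If $F$ is a scalar rational function, then $F^\star(s):=\overline{F(-\bar s)}$. A signal in $L_2[0,\infty)$ is identified with its Laplace transform in the Hardy space $H_2$, and $\|\cdot\|$ is its $L_2$ norm. The bounded analytic functions on $\mathbb C_+$ form the space $H_\infty$, with norm $\|\cdot\|_\infty$. Inputs are locally square integrable.

## 2 The positive-real lemma and the Kreiss matrix theorem

Let $\mathcal B$ be the set of solutions to $P(\frac d{dt})\mathbf i=Q(\frac d{dt})\mathbf v$, where $P$ and $Q$ are real $n\times n$ polynomial matrices. Hughes (2017) calls $\mathcal B$ passive if, for each past trajectory, the extracted energy $-\int\mathbf i^T\mathbf v\,dt$ is bounded above over all continuations and all final times. He proves that this holds if and only if $(P,Q)$ is a *positive-real pair*. This notion has three conditions: a positive-real condition, stabilizability, and a condition that prevents uncontrollable modes from coupling to lossless trajectories.

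He also shows that, if $\mathcal B$ is passive, then the zeros of $\det(P+Q)$ are in $\mathbb C_-$ and $(P+Q)^{-1}(P-Q)$ is proper. Let $u:=(\mathbf v+\mathbf i)/2$ and $y:=(\mathbf v-\mathbf i)/2$, so that $\mathbf i^T\mathbf v=|u|^2-|y|^2$. It follows that every passive $\mathcal B$ is the external behavior of an observable system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\tag{2.1}$$
where $\det(sI-A)$ is a constant multiple of $\det(P+Q)$. The eigenvalues of $A$ are the natural frequencies when each port is terminated in a unit resistor.

We therefore work with (2.1). We allow complex coefficients, with $x\in\mathbb C^m$, $m\ge1$, and $u,y\in\mathbb C^n$, and we assume neither controllability nor observability. Let
$$S(s):=D+C(sI-A)^{-1}B,\qquad f_x(s):=C(sI-A)^{-1}x.$$
For an initial state $x$, the energy available in time $T$ and the *available energy* are
$$E_T(x):=\sup_u\int_0^T(|y|^2-|u|^2)\,dt,\qquad E(x):=\sup_{T>0}E_T(x)$$
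(Willems, 1972). The system is *passive* if $E(x)<\infty$ for all $x$. We call it *contractive* if $A$ is Hurwitz and $\|S\|_\infty\le1$, and *strictly contractive* if also $\|S\|_\infty<1$. A Hermitian matrix $X$ is a *storage matrix* if
$$2\Re\big(x^*X(Ax+Bu)\big)\le|u|^2-|Cx+Du|^2\quad\text{for all }x,u.\tag{2.2}$$
This is the matrix inequality of the positive-real lemma, written in the variables $u$ and $y$.

**Lemma 1 (Hughes, 2017, 2018).** *The system (2.1) is passive if and only if it has a storage matrix $X\ge0$. In that case there is a least such matrix $X_-$, and $E(x)=x^*X_-x$. Also, the observable part of a passive system is contractive.*

Note B3 gives a short proof that covers complex coefficients. A contractive system need not be passive, because of the coupling condition (see Example 12).

For systems with no inputs or outputs, the following uniform result is classical (Kreiss, 1959; Kreiss and Lorenz, 1989, Section 2.3).

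**Lemma 2 (Kreiss matrix theorem).** *For each $m$ and $K$ there is a $K'$ with the following property. Let $A\in\mathbb C^{m\times m}$ satisfy either $\|e^{At}\|\le K$ for all $t\ge0$, or $\Re(\lambda)\|(\lambda I-A)^{-1}\|\le K$ for all $\lambda\in\mathbb C_+$. Then there is an $H$ with $I\le H\le K'I$ and $A^*H+HA\le0$.*

Two examples show what Lemma 1 leaves open.

**Example 3.** Let a capacitor $C_0$ be discharged through a series resistor $R$. A constant current is optimal, and $E_T=E\,T/(T+2RC_0)$. So $E_T$ need not converge exponentially, even when $m=1$.

**Example 4.** Consider $\partial_tx=-\nabla^4x$, $y=\nabla x$ on the real line. At wave number $k$, this is (2.1) with $A=-k^4$, $C=\mathrm ik$ and $B=D=0$. It is passive for every $k$, including $k=0$. But $X_-=1/(2k^2)$ for $k\neq0$, so some square integrable initial states supply infinite energy.

## 3 Windows

Let $\theta\in H_\infty$ be a scalar inner function. Let $\mathcal K_\theta$ be the orthogonal complement of $\theta H_2$ in $H_2$, and let $\Pi_\theta$ be the orthogonal projection onto it. These are applied entrywise to vectors and matrices.

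**Definition 5.** Let $A$ be Hurwitz. The *energy available through the window* $\theta$ is
$$E_\theta(x):=\sup_{u\in\mathcal K_\theta}\big(\|\Pi_\theta(f_x+Su)\|^2-\|u\|^2\big).$$

Here $0\le E_\theta\le E$, and $E_\theta$ increases with $\mathcal K_\theta$. We use three kinds of window. The first is $\theta=e^{-sT}$. Then $\mathcal K_\theta$ consists of the signals supported in $[0,T]$, and $E_\theta=E_T$.

For the second, let $\lambda\in\mathbb C_+$, $\sigma:=\Re\lambda$, and
$$b_\lambda(s):=\frac{\lambda-s}{\bar\lambda+s},\qquad e_\lambda(s):=\frac{\sqrt{2\sigma}}{\bar\lambda+s}.$$
The Laguerre functions $e_\lambda b_\lambda^j$ ($j\ge0$) are an orthonormal basis of $H_2$, and the first $N$ span $\mathcal K_{b_\lambda^N}$. For any system such that $\lambda$ is not an eigenvalue of $A$, consider the recursion
$$x_{j+1}=A_\lambda x_j+B_\lambda u_j,\qquad y_j=C_\lambda x_j+S(\lambda)u_j,\tag{3.1}$$
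where
$$A_\lambda:=2\sigma(\lambda I-A)^{-1}-I,\quad B_\lambda:=\sqrt{2\sigma}(\lambda I-A)^{-1}B,\quad C_\lambda:=\sqrt{2\sigma}\,C(\lambda I-A)^{-1}.$$
Then $A_\lambda=b_\lambda^\star(A)$, and direct calculation gives
$$f_x=e_\lambda C_\lambda(I-b_\lambda A_\lambda)^{-1}x,\qquad S=S(\lambda)+b_\lambda C_\lambda(I-b_\lambda A_\lambda)^{-1}B_\lambda.\tag{3.2}$$
So, if $A$ is Hurwitz, then (3.1) relates the Laguerre coefficients of $u$ and $y$, and
$$E_{\lambda,N}(x):=E_{b_\lambda^N}(x)=\sup_{u_0,\ldots,u_{N-1}}\sum_{j=0}^{N-1}(|y_j|^2-|u_j|^2),\quad\text{where }x_0=x.$$
Also, let $\xi:=(\lambda I-A)^{-1}(\sqrt{2\sigma}x_j+Bu_j)$. Then $x_{j+1}=\sqrt{2\sigma}\xi-x_j$ and, for every Hermitian $X$,
$$y_j=C\xi+Du_j,\qquad x_{j+1}^*Xx_{j+1}-x_j^*Xx_j=2\Re\big(\xi^*X(A\xi+Bu_j)\big).\tag{3.3}$$

For the third, let $A$ be Hurwitz with eigenvalues $\mu_1,\ldots,\mu_m$, repeated according to multiplicity, and let
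$$\chi(s):=\det(sI-A),\quad \lambda_j:=-\bar\mu_j,\quad b:=\frac{\chi^\star}{\chi}=\prod_{j=1}^mb_{\lambda_j},\quad\Theta:=\sum_{j=1}^m\frac1{|\Re\mu_j|}.\tag{3.4}$$
The windows are the powers of $b$. They can be formed without computing any eigenvalues.

## 4 The uniform passivity theorem

**Theorem 6 (Uniform passivity theorem, Part 1).** *Let (2.1) be passive with $A$ Hurwitz, and let $\Theta$ be as in (3.4). Then, for all $x$ and all $T>0$,*
$$E(x)-E_T(x)\le\frac{6m^2\Theta}{T}\,E(x).\tag{4.1}$$
*For each $m$, the constant $6$ cannot be replaced by any number less than $2$, even for real systems with $n=1$.*

By Section 2 and note B5, this applies to every passive behavior $\mathcal B$. In that case $m$ is the degree of $\det(P+Q)$, and $\Theta$ is determined by its zeros. After rescaling $\mathbf i$ and $\mathbf v$, the polynomial $\det(P+RQ)$ can be used instead, for any resistance $R>0$.

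**Theorem 7 (Uniform passivity theorem, Part 2).**

1. *Let (2.1) be contractive, and let $b$ be as in (3.4). Then, for all $x$ and all integers $l\ge1$,*
$$E_{b^{ml}}(x)\le E(x)\le(1+3/l)^mE_{b^{ml}}(x),\tag{4.2}$$
*where infinite values are allowed.*
2. *There is an algorithm which, given a real passive system (2.1) and $0<\epsilon\le1$, returns a symmetric matrix $\hat X$ with*
$$\hat X\le X_-\le(1+\epsilon)\hat X.$$
*It uses $O(m^4+m^3n^3\log(2m/\epsilon))$ exact arithmetic operations and comparisons, with an absolute implied constant.*

**Theorem 8 (Uniform passivity theorem, Part 3).** *For any system (2.1) and constants $\alpha\ge0$ and $\beta>0$, consider the following conditions.*

1. *Every trajectory satisfies, for all $t_1\ge t_0$,*
$$\alpha|x(t_1)|^2\le\beta|x(t_0)|^2+\int_{t_0}^{t_1}(|u|^2-|y|^2)\,dt.\tag{4.3}$$
2. *For every $\lambda\in\mathbb C_+$ that is not an eigenvalue of $A$, every solution of (3.1) satisfies*
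$$\alpha|x_r|^2\le\beta|x_0|^2+\sum_{j=0}^{r-1}(|u_j|^2-|y_j|^2)\quad\text{for }r=1,\ldots,m.\tag{4.4}$$
3. *There is a storage matrix $X$ with $\alpha I\le X\le\beta I$.*

*Condition 3 implies conditions 1 and 2. Conversely, either of conditions 1 and 2 implies condition 3 with new constants $\alpha'$ and $\beta'$ that depend only on $m$, $\alpha$ and $\beta$. One can take $\alpha'=4^{-m^2-1}\alpha$, and $\beta'=4^{m^2}\beta$ when $\alpha=0$.*

*Moreover, if (2.1) is contractive and $\lambda_j$ is as in (3.4), then for all $x$:*

(i) $E(x)\le4^{m^2}\max_jE_{\lambda_j,m}(x)$;

(ii) $E(x)\le2m\max_jE_{\lambda_j,50m^3}(x)$.

**Corollary 9.** *Let $A,B,C,D$ be matrices of polynomials in $d$ variables, and consider*
$$\partial_tx=A(\nabla)x+B(\nabla)u,\qquad y=C(\nabla)x+D(\nabla)u$$
*on $\mathbb R^d$. Take as trajectories the complex solutions that are square integrable in space and whose spatial spectrum lies in a bounded set. The following are equivalent.*

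1. *There exist $\alpha,\beta>0$ such that every trajectory satisfies (4.3), with $L_2(\mathbb R^d)$ norms.*
2. *There exist $\alpha,\beta>0$ such that $(A,B,C,D)(\mathrm ik)$ satisfies condition 2 of Theorem 8 for every $k\in\mathbb R^d$.*
3. *These systems have storage matrices $X(k)>0$ such that $X$ is Borel measurable and both $X$ and $X^{-1}$ are bounded.*

*The equivalence also holds with $\alpha=0$, if condition 3 asks only for a bounded Borel $X\ge0$.*

**Remark 10.** Hughes (2018) constructs feedback laws that approach the available energy of any passive system. Theorem 6 adds a uniform bound on the time required. It is related to null controllability with vanishing energy (Priola and Zabczyk, 2003).

The closest precursor of Theorem 7 is Massoudi et al. (2017). They identify the iterates of an ADI method with the energy available through rational windows, and prove convergence under a condition on the shifts. Expansions in powers of an inner function are due to Heuberger et al. (1995). The doubling step in our algorithm is also well known (Anderson, 1978; Poloni and Reis, 2016; Liu et al., 2026), as is its asymptotic rate in critical cases (Chiang et al., 2009). The contribution of (4.2) is a choice of window for which the relative error is bounded at every stage, independently of the system. The theorem concerns exact arithmetic and makes no claim about rounding errors. Also, $\hat X$ need not itself satisfy (2.2).

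**Remark 11.** Theorem 7 does not extend to general Riccati equations. For $\dot x=u$ with cost $\int_0^\infty(\tau x^2+u^2)\,dt$, the optimal cost is $\sqrt\tau\,x(0)^2$. A program with a bounded number of arithmetic operations and comparisons follows the same branch for all large $\tau$. It then returns a fixed rational function of $\tau$, and no such function stays within a constant factor of $\sqrt\tau$.

When $B$, $C$ and $D$ vanish and $\alpha>0$, the case $r=1$ of (4.4) is the resolvent condition in Lemma 2, up to the value of the constant. It is natural to expect that $r=1$ suffices in general. The coupling condition of Hughes (2017) shows that it does not.

**Example 12.** Let $m\ge2$, and take an observable realization of order $m$ of
$$(1+\tfrac d{dt})^my=(1+\tfrac d{dt})(1-\tfrac d{dt})^{m-1}u.$$
Then $S=b_1^{m-1}$, and $f_x$ ranges over the functions $p/(1+s)^m$ with $\deg p<m$. If $f_x=Se_1$, then the input $u=\tau e_1$ extracts the energy $2\tau+1$ for any $\tau>0$. So the system is not passive.

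Nevertheless, (4.4) holds for all $r\le m-1$, with $\alpha>0$. Choose coordinates with $|x|=\|f_x\|$. Then $\|A_\lambda\|\le1$ by (3.2). The reachable states are those with $p(-1)=0$, and on these (2.2) holds with equality for $X=I$. Given $\lambda$, split $x_0=x'_0+x''_0$, where
$$f_{x_0''}=\frac{p(-1)}{(1+s)^m}\Big(\frac{\lambda-s}{\lambda+1}\Big)^{m-1}.$$
Then $x_0'$ is reachable, and $|x_0'|^2+|x_0''|^2\le\beta|x_0|^2$ for some $\beta$ independent of $\lambda\in\mathbb C_+$. Let $x'_j$ be driven by $u_j$, and let $x''_j:=A_\lambda^jx_0''$. As $f_{x_0''}\in b_\lambda^{m-1}H_2$, this second part does not affect $y_0,\ldots,y_{m-2}$. Hence, by (3.3), for $r\le m-1$,
$$\tfrac12|x_r|^2\le|x_r'|^2+|x_r''|^2\le\beta|x_0|^2+\sum_{j<r}(|u_j|^2-|y_j|^2).$$

**Remark 13.** Inequality (4.3) is a form of hyperstability (Popov, 1973). Theorem 8 removes the controllability hypothesis from the corresponding equivalences and makes them uniform. Its proof uses Lemma 2. For general infinite-dimensional systems, storage operators and their inverses may be unbounded (Arov et al., 2006). Corollary 9 determines when bounded ones exist for the equations considered there.

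The constant in (i) has not been optimized. The constant in (ii) is linear in $m$, like the sharp constant $em$ in the Kreiss bound on the semigroup (Spijker, 1991). It cannot be less than $m$, for any fixed number $N$ of steps. To see this, take $S=0$ and $f_x=\sum_{j=1}^me_{R^j}$ with $R>1$, so $E(x)\ge m$. For each $\lambda$,
$$\|\Pi_{b_\lambda^N}e_{R^j}\|^2=1-|b_\lambda(R^j)|^{2N}\le4NR^{-1/2}$$
for all but at most one $j$. Hence $\limsup_{R\to\infty}\sup_\lambda E_{\lambda,N}(x)\le1$.

## 5 Filtering the optimal input

Throughout this section, (2.1) is strictly contractive. Let $X,L,W$ and $A_c$ be as in note B2. Thus $A_c$ is the Hurwitz matrix that generates the optimal trajectories, and $|w|^2$ is the dissipation rate, where $w:=Lx+Wu$. Define
$$\phi_x:=\begin{bmatrix}C\\L\end{bmatrix}(sI-A)^{-1}x,\qquad\Psi:=\begin{bmatrix}D\\W\end{bmatrix}+\begin{bmatrix}C\\L\end{bmatrix}(sI-A)^{-1}B.$$
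By note B2, for any initial state $x$ and any $u\in H_2$,
$$\begin{bmatrix}y\\w\end{bmatrix}=\phi_x+\Psi u,\qquad\|y\|^2-\|u\|^2=E(x)-\|w\|^2.\tag{5.1}$$
Taking $u=0$ shows that $E(x)=\|\phi_x\|^2$. We write $\|x\|_E:=\|\phi_x\|$, which is a seminorm. By note A3, any rational $F\in H_\infty$ satisfies
$$\Pi_+(F^\star\phi_x)=\phi_{F^\star(A)x},\quad\text{and so}\quad\|F^\star(A)x\|_E\le\|F\|_\infty\|x\|_E.\tag{5.2}$$

We call a nonzero scalar $F\in H_\infty$ a *filter for* $\theta$ if the entries of $F(s)(sI-A_c)^{-1}$ belong to $\mathcal K_\theta$. The next lemma is the main step in the paper. Its bounds do not involve the size of the optimal trajectory, which can be arbitrarily large.

**Lemma 14.** *Let $F$ be a filter for $\theta$. Then, for all states $x$ and $z$,*
$$E(x)-E_\theta(x)\le\|\phi_x-F\phi_z\|^2.\tag{5.3}$$
*If $F$ is also rational, then*
$$\|F^\star(A)x\|_E^2\le\|F\|_\infty^2E_\theta(x).\tag{5.4}$$

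**Proof.** Let $u_z$ and $y_z$ be the optimal input and output from the state $z$, so that $\phi_z+\Psi u_z=\operatorname{col}(y_z,0)$. Each is a constant matrix times $(sI-A_c)^{-1}z$. Hence $Fu_z$ and $Fy_z$ are in $\mathcal K_\theta$. Now apply the input $u:=Fu_z$ from the state $x$. As $F$ is scalar,
$$\begin{bmatrix}y\\w\end{bmatrix}=\phi_x+F\Psi u_z=\phi_x-F\phi_z+\begin{bmatrix}Fy_z\\0\end{bmatrix}.$$
It follows that
$$\|y-\Pi_\theta y\|^2+\|w\|^2\le\|y-Fy_z\|^2+\|w\|^2=\|\phi_x-F\phi_z\|^2.$$
By (5.1), the left side equals $E(x)-(\|\Pi_\theta y\|^2-\|u\|^2)$. This proves (5.3).

Next, (5.3) can be written as $E_\theta(x)\ge2\Re\langle\phi_x,F\phi_z\rangle-\|F\phi_z\|^2$. Let $z_0:=F^\star(A)x$. By (5.2), $\langle\phi_x,F\phi_{z_0}\rangle=\|z_0\|_E^2$. The choice $z=z_0/\|F\|_\infty^2$ gives (5.4). ∎

It remains to find filters whose size does not depend on the eigenvalues of $A_c$. For this we use polynomials of a type introduced by Halász (see Turán, 1984), whose extremal form was found by Lachance et al. (1979). The resulting estimates are close to known inequalities for exponential sums (Kós, 2008; Erdélyi, 2017). We include an elementary construction.

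**Lemma 15.** *Let $l\ge1$, let $c_j:=\binom{j+2}{3}$, and let*
$$h_l(z):=(1-z)\sum_{j=0}^{l-1}\frac{c_{l-j}}{c_l}z^j,\qquad h(s):=1-3\int_0^1(1-t)^2e^{-st}dt.$$
*Then $|h_l(z)|^2\le1+3/l$ for $|z|\le1$, and $|h(s)|\le1$ for $\Re s\ge0$.*

**Proof.** Let $R_0:=0$ and $R_l:=c_l+zR_{l-1}$, so $h_l=(1-z)R_l/c_l$. For $|z|=1$,
$$|R_l|^2-|R_{l-1}|^2=c_l(2\Re R_l-c_l)=c_l\sum_{|j|<l}c_{l-|j|}z^j.$$
Since $c_{j+1}-2c_j+c_{j-1}=j+1$ and $2(c_l-c_{l-1})=l(l+1)$, a comparison of coefficients gives
$$|1-z|^2\sum_{|j|<l}c_{l-|j|}z^j=(l+1)^2-|1+z+\cdots+z^l|^2.$$
This is at most $(l+1)^2=c_{l+1}-c_{l-1}$. Summing over $l$ gives $|1-z|^2|R_l|^2\le c_lc_{l+1}$. So $|h_l|^2\le c_{l+1}/c_l=1+3/l$ on the unit circle, and hence on the disc.

Finally, $c_{l-j}/c_l=(1-j/l)^3+O(1/l)$ uniformly in $j$. So, as $l\to\infty$,
$$h_l(e^{-s/l})\to s\int_0^1(1-t)^3e^{-st}dt=h(s),$$
which proves the second bound. ∎

**Lemma 16.** *For each $T>0$ there is a filter $F$ for $e^{-sT}$ such that $1-F\in H_2$ and $\|1-F\|^2\le3m^2/T$.*

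**Proof.** Let $\nu_1,\ldots,\nu_m$ be the eigenvalues of $A_c$, and let
$$F(s):=\prod_{j=1}^mh\big((s-\nu_j)T/m\big).$$
By Lemma 15, $\|F\|_\infty\le1$. As $h$ is entire and $h(0)=0$, the Cayley–Hamilton theorem gives $F(A_c)=0$.

The $j$th factor is one minus the Laplace transform of the function $(3m/T)(1-mt/T)^2e^{\nu_jt}$ on $[0,T/m]$. A convolution of two or more of these functions is continuous and vanishes at $t=0$. Hence $G:=1-F$ is the transform of a function $g$ that is continuous on $[0,\infty)$, vanishes for $t\ge T$, and has $g(0)=3m^2/T$.

The inverse transform of $F(s)(sI-A_c)^{-1}$ is $e^{A_ct}\big(I-\int_0^tg(\tau)e^{-A_c\tau}d\tau\big)$. For $t\ge T$ this equals $e^{A_ct}F(A_c)=0$. So $F$ is a filter for $e^{-sT}$.

On the imaginary axis, $|1-G|\le1$ implies $|G|^2\le2\Re G$. Here $2\Re G$ is the Fourier transform of the continuous, compactly supported extension of $g$ with $g(-t)=\overline{g(t)}$. This transform is non-negative, so it is integrable and the inversion formula applies. Therefore
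$$\|G\|^2\le\frac1{2\pi}\int_{-\infty}^\infty2\Re G(\mathrm i\omega)\,d\omega=g(0).\qquad∎$$

**Lemma 17.** *Let $\gamma$ be a rational inner function and let $l\ge1$. There is a polynomial $q$, with $q(0)=1$ and $|q|^2\le(1+3/l)^m$ on the unit disc, such that $q(\gamma)$ is a filter for $\gamma^{ml}$. If $l=1$, then also $|1-q|\le2^m-1$ on the disc.*

**Proof.** The eigenvalues $\zeta_1,\ldots,\zeta_m$ of $M:=\gamma^\star(A_c)$ lie in the closed unit disc. Let $q(z):=\prod_jh_l(\zeta_jz)$. The bounds follow from Lemma 15 and from $h_1=1-z$.

Since $1-z$ divides $h_l$, the polynomial $q$ is $\det(I-zM)$ times a polynomial of degree at most $m(l-1)$. So $U(z):=q(z)(I-zM)^{-1}$ is a polynomial matrix of degree less than $ml$. Next, let $V(s):=(sI-A_c)^{-1}(I-\gamma(s)M)$. Then
$$\gamma^\star V=(sI-A_c)^{-1}\big(\gamma^\star(s)I-\gamma^\star(A_c)\big),$$
so the entries of $V$ are in $\mathcal K_\gamma$ by notes A1 and A3. Thus $q(\gamma)(sI-A_c)^{-1}=VU(\gamma)$ has entries in $\bigoplus_{j<ml}\gamma^j\mathcal K_\gamma=\mathcal K_{\gamma^{ml}}$. ∎

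## 6 Proof of the uniform passivity theorem

We begin with a reduction. Inequality (4.1) is trivial for $T\le6m^2\Theta$. For larger $T$, it bounds $E$ by a multiple of the energy available through a window. The same is true of (4.2), and of (i) and (ii) in Theorem 8 with a maximum over $m$ windows. In each case the windows and constants depend only on $A$. By note B3, it is therefore enough to prove these four inequalities for strictly contractive systems.

**PROOF OF THEOREM 6.** Let $F$ be as in Lemma 16. The entries of $\phi_x$ are in $\mathcal K_b$, so $\|\phi_x\|_\infty^2\le2\Theta E(x)$ by note A2. Then (5.3) with $z=x$ gives
$$E(x)-E_T(x)\le\|(1-F)\phi_x\|^2\le\frac{3m^2}T\cdot2\Theta E(x).$$

We now prove the lower bound. Fix $0<\delta<1$ and let $a:=\delta s^m/(s+1)^m$. By polynomial spectral factorization, there is a real rational $S$ with denominator $(s+1)^m$ such that $1/S\in H_\infty$ and $|S|^2+|a|^2=1$ on the imaginary axis. Take an observable realization with $\chi=(s+1)^m$. Then $\Theta=m$, and $x\mapsto f_x$ is a bijection onto $\mathcal K_b$.

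For $g\in\mathcal K_b$, let $f:=-\Pi_+((a/S)^\star g)$, which is in $\mathcal K_b$ by note A3. For $u\in H_2$ we have $\langle f,Su\rangle=-\langle g,au\rangle$, and so
$$\|f+Su\|^2-\|u\|^2=\|f\|^2+\|g\|^2-\|g+au\|^2.\tag{6.1}$$
By note A4, $aH_2$ is dense in $H_2$. Hence the map $g\mapsto f$ is injective, and so onto $\mathcal K_b$. It follows that the system is passive, and that the state with $f_x=f$ has
$$E(x)=\|f\|^2+\|g\|^2\le\|g\|^2/(1-\delta^2).$$
By note A2, we can choose a real $g$ with $\|g\|=1$ and $\int_0^\infty g(t)\,dt=\sqrt{2\Theta}$.

Let $u$ be supported in $[0,T]$, with $T\ge1$, and let $w:=g+au$. The transform of $w-g$ has a zero of order at least $m$ at the origin. So, for any polynomial $p$ of degree less than $m$,
$$\int_0^\infty p(t/T)w(t)\,dt=\int_0^\infty p(t/T)g(t)\,dt.\tag{6.2}$$
The orthonormal Legendre polynomials on $[0,1]$ have squared values $1,3,5,\ldots$ at the origin. We can therefore take $p$ real with $\int_0^1p^2=1$ and $p(0)=m$. The right side of (6.2) then tends to $m\sqrt{2\Theta}$ as $T\to\infty$.

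The function $t\mapsto w(T+t)$ on $[0,\infty)$ is $e^{-t}$ times a polynomial of degree less than $m$. As these functions form a fixed finite-dimensional space, the left side of (6.2) has modulus at most $(\sqrt T+c)\|w\|$, with $c$ independent of $T$ and $u$. By (6.1), $E(x)-E_T(x)\ge\inf_u\|w\|^2$. Hence
$$\liminf_{T\to\infty}T\big(E(x)-E_T(x)\big)\ge2m^2\Theta\ge2(1-\delta^2)m^2\Theta E(x).$$
Since $\delta$ is arbitrary, this completes the proof. ∎

**PROOF OF THEOREM 7.** Let $F:=q(b)$, where $q$ is given by Lemma 17 with $\gamma=b$. As $b^\star=\chi/\chi^\star$, we have $b^\star(A)=0$, and so $F^\star(A)=I$. Then (5.4) gives (4.2).

We now describe the algorithm, which has three steps.

*Step 1.* Pass to the observable part by Gaussian elimination (note B1). If it has order zero, return $\hat X=0$. Otherwise, by Lemma 1, we may assume that the system is contractive. Compute $\chi$ and $\operatorname{adj}(sI-A)$ by the Faddeev–LeVerrier recursion, and from them the polynomials $\chi S$ and $\chi f_x$.

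*Step 2.* The polynomials $\chi$ and $\chi^\star$ are coprime. So each polynomial of degree less than $2m$ can be written uniquely as $\chi r_0+\chi^\star r_1$, with $r_0$ and $r_1$ of degree less than $m$. These are found by inverting one Sylvester matrix.

For $u=p/\chi\in\mathcal K_b$, this decomposition of $(\chi S)p$ gives linear maps $S_0$ and $S_1$ on $\mathcal K_b$ such that
$$Su=S_0u+b\,S_1u.$$
The decomposition of $p_1p_2^\star$ gives the inner product. Indeed, by the residue theorem, $\langle p_1/\chi,p_2/\chi\rangle$ is the coefficient of $s^{m-1}$ in $r_1$. We thus obtain the matrix of the quadratic form
$$J_1(u,u'):=\|S_1u+S_0u'\|^2-\|u'\|^2,$$
where each argument has $mn$ coordinates. Steps 1 and 2 take $O(m^4+m^3n^3)$ operations.

*Step 3.* The spaces $b^j\mathcal K_b$ are mutually orthogonal, and $f_x\in\mathcal K_b$. Writing $u=\sum_{j=0}^Nb^ju_j$, we obtain
$$E_{b^{N+1}}(x)=\sup_{u_0,u_N}\big(\|f_x+S_0u_0\|^2-\|u_0\|^2+J_N(u_0,u_N)\big),\tag{6.3}$$
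where $J_N(u_0,u_N)$ is the supremum of $\sum_{j=1}^NJ_1(u_{j-1},u_j)$ over $u_1,\ldots,u_{N-1}$. All of these suprema are finite, because $E(x)$ is finite. Also,
$$J_{2N}(u,u')=\sup_v\big(J_N(u,v)+J_N(v,u')\big).\tag{6.4}$$

When the supremum of a quadratic form over some of its variables is finite everywhere, it can be computed one variable at a time. Either the diagonal coefficient is negative and we complete the square, or it is zero and the variable does not occur. So each of (6.3) and (6.4) costs $O(m^3n^3)$ operations.

Let $l:=\lceil6m/\epsilon\rceil$. Apply (6.4) until $N\ge ml$, and let $\hat X$ be the matrix of (6.3), expressed in the original state coordinates. Since $(1+3/l)^m\le e^{\epsilon/2}\le1+\epsilon$, the result follows from (4.2) and note B5. ∎

**PROOF OF THEOREM 8.** We first prove (i) and (ii). Let $A_j:=A_{\lambda_j}$. These matrices commute, their product is $b^\star(A)=0$, and by (5.2) they do not increase $\|\cdot\|_E$. Let $q_j$ be given by Lemma 17 with $\gamma=b_{\lambda_j}$. Let $G_j:=\bar q_j(A_j)$, where the bar conjugates the coefficients. By (5.4),
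$$\|G_jx\|_E^2\le(1+3/l)^mE_{\lambda_j,ml}(x).\tag{6.5}$$

*Proof of (i).* Let $l=1$. As $q_j(0)=1$, the matrix $I-G_j$ is $A_j$ times a polynomial in $A_j$. So $\prod_j(I-G_j)=0$, and hence
$$x=\sum_{j=1}^m\Big(\prod_{i<j}(I-G_i)\Big)G_jx.$$
By (5.2), each factor $I-G_i$ increases $\|\cdot\|_E$ by a factor of at most $2^m-1$. With (6.5), this gives
$$\|x\|_E\le2^m\sum_{j=1}^m(2^m-1)^{j-1}E_{\lambda_j,m}(x)^{1/2}\le2^{m^2}\max_jE_{\lambda_j,m}(x)^{1/2}.$$

*Proof of (ii).* Let $l=50m^2$ and $\eta:=1/(16m)$, so $(1+3/l)^m\le e^{0.06/m}\le1+\eta$. Write $q_j=1+\sum_{r\ge1}q_{jr}z^r$. By Parseval's identity, $\sum_{r\ge1}|q_{jr}|^2\le\eta$.

For any state $v$, let $d_0,d_1,\ldots$ be the Laguerre coefficients of $\phi_v$ at $\lambda_j$. As in (3.2), those of $\phi_{A_jv}$ are $d_1,d_2,\ldots$. So $\|v\|_E^2-\|A_jv\|_E^2=|d_0|^2$, and the first coefficient of $\phi_{G_jv}$ is $d_0+\sum_{r\ge1}\bar q_{jr}d_r$. The Cauchy–Schwarz inequality then gives
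$$\big(\|v\|_E^2-\|A_jv\|_E^2\big)^{1/2}\le\|G_jv\|_E+\sqrt\eta\,\|v\|_E.$$
Take $v=A_{j-1}\cdots A_1x$. The right side is then at most $\|G_jx\|_E+\sqrt\eta\|x\|_E$. The squares of the left sides sum over $j$ to $\|x\|_E^2$. Hence, by (6.5),
$$\|x\|_E\le\sqrt{m(1+\eta)}\,\max_jE_{\lambda_j,ml}(x)^{1/2}+\tfrac14\|x\|_E.$$
This implies (ii), since $(16/9)(17/16)<2$.

We now drop the assumption of contractivity, and prove the implications.

*3 ⇒ 1 and 2.* Condition 1 follows by integrating (2.2). Condition 2 follows from (2.2) and (3.3).

*2 ⇒ 3, when $\alpha=0$.* The case $r=1$ of (4.4) gives
$$\|S(\lambda)\|\le1,\qquad2\Re(\lambda)\|C(\lambda I-A)^{-1}\|^2\le\beta$$
for all but finitely many $\lambda\in\mathbb C_+$. The second bound excludes poles of $C(sI-A)^{-1}$ from $\mathbb C_+$ and from the imaginary axis. So the observable part is contractive (note B1). Let its order be $m'\le m$. If $m'=0$, then $E=0$. Otherwise, its recursion (3.1) has the same outputs as the original one. Thus $E_{\lambda,m'}(x)\le\beta|x|^2$, and by continuity of the outputs this holds for all $\lambda\in\mathbb C_+$. From (i),
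$$E(x)\le\beta_1|x|^2,\qquad\beta_1:=4^{m^2}\beta.\tag{6.6}$$
Lemma 1 now gives condition 3.

*1 ⇒ 3, when $\alpha=0$.* Here (6.6) is immediate, and Lemma 1 applies again.

*1 or 2 ⇒ 3, when $\alpha>0$.* Let $\alpha_1:=4^{-m^2}\alpha$. We first show the following.

(a) The system is passive, with $X_-\le\beta_1I$.

(b) If $x(0)=0$, then $\alpha_1|x(T)|^2\le\int_0^T(|u|^2-|y|^2)\,dt$ for all $T\ge0$.

(c) There is an $H$ with $A^*H+HA\le0$ and $\alpha_1I\le H\le\alpha_1K'I$, where $K'$ depends only on $m$ and $\beta/\alpha$.

Statement (a) has just been proved. Under condition 1, statement (b) is immediate and $\|e^{At}\|^2\le\beta/\alpha$, so (c) follows from Lemma 2.

Now suppose that condition 2 holds. By note B4, the dual system satisfies condition 2 with $(1/\beta,1/\alpha)$ in place of $(\alpha,\beta)$. By (6.6), its available energy at a state $p$ is at most $|p|^2/\alpha_1$. Note B4 then gives (b). Also, $\|A_\lambda\|^2\le\beta/\alpha$, so
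$$2\Re(\lambda)\|(\lambda I-A)^{-1}\|\le1+\sqrt{\beta/\alpha}.$$
Hence $A$ has no eigenvalues in $\mathbb C_+$, and Lemma 2 gives (c).

It remains to combine (a)–(c). We write $X_-(x)$ for $x^*X_-x$, and similarly for other Hermitian matrices. Let
$$\varrho(x,u):=|u|^2-|Cx+Du|^2-2\Re\big(x^*X_-(Ax+Bu)\big),$$
which is a non-negative Hermitian form. For $x$ in the reachable subspace $\mathcal R$, let $\Delta(x)$ be the infimum of $\int\varrho\,dt$ over all trajectories from $0$ to $x$. Then define, for any $x$,
$$V(x):=\inf\big\{H(x')+X_-(x')+\tfrac12\Delta(x'')\ :\ x=x'+x'',\ x''\in\mathcal R\big\}.$$
Each of $\Delta$ and $V$ is the infimum of a non-negative Hermitian form over the fibers of a linear map. So each is a non-negative Hermitian form. We claim that $X:=X_-+V$ satisfies condition 3.

Take a trajectory on $[t_0,t_1]$, and any splitting $x(t_0)=x'(t_0)+x''(t_0)$ with $x''(t_0)\in\mathcal R$. Let $x'$ evolve with zero input and $x''$ with the input $u$. Then $x=x'+x''$ and $x''\in\mathcal R$ throughout, and
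$$\big[H(x')+X_-(x')\big]_{t_0}^{t_1}\le-\int_{t_0}^{t_1}\varrho(x',0)\,dt,\qquad\big[\Delta(x'')\big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}\varrho(x'',u)\,dt.$$
Since $(x'',u)=(x,u)-(x',0)$, we have $\frac12\varrho(x'',u)\le\varrho(x,u)+\varrho(x',0)$. Taking the infimum over splittings gives $[V(x)]_{t_0}^{t_1}\le\int_{t_0}^{t_1}\varrho(x,u)\,dt$, that is,
$$[X(x)]_{t_0}^{t_1}\le\int_{t_0}^{t_1}(|u|^2-|y|^2)\,dt.$$
Differentiation, with a constant input, shows that $X$ is a storage matrix.

The choice $x''=0$ gives $X\le2X_-+H\le(2\beta_1+\alpha_1K')I$. For the lower bound, take any splitting of $x$. By (b),
$$\alpha_1|x''|^2\le\Delta(x'')+X_-(x'')\le\Delta(x'')+2X_-(x)+2X_-(x').$$
Together with $\alpha_1|x'|^2\le H(x')$, this yields
$$\alpha_1|x|^2\le2\alpha_1(|x'|^2+|x''|^2)\le4\big(X_-(x)+H(x')+X_-(x')+\tfrac12\Delta(x'')\big).$$
Hence $X\ge(\alpha_1/4)I$. ∎

**PROOF OF COROLLARY 9.** Suppose that condition 1 holds. Take an initial state and an input whose spatial transforms are constant in $k$ on a small ball and zero elsewhere. Dividing by the volume and shrinking the ball shows that (4.3) holds at each $k$, with the same constants.

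So, under either condition 1 or condition 2, Theorem 8 shows that the storage matrices with $\alpha'I\le X\le\beta'I$ form a non-empty compact convex set for each $k$. Let $X(k)$ be its element of least Frobenius norm. This is a semialgebraic function of $k$, and hence Borel, which gives condition 3. Conversely, condition 3 implies condition 2 by Theorem 8, and condition 1 by Theorem 8 and Plancherel's theorem. The case $\alpha=0$ is the same. ∎

## 7 Conclusions

The available energy of a finite-dimensional passive linear system can be estimated with constants that depend only on the order, however close the system is to being singular or uncontrollable. This gives a bound on the time needed to extract it, an algorithm whose operation count is independent of the coefficients, and a Kreiss matrix theorem for systems with inputs and outputs. We have not determined the best constant in Theorem 6, which lies between $2$ and $6$, or the true growth of the constant in Theorem 8(i).

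## A Hardy spaces

The facts below are standard (see Nikolski, 2002).

**A1** For inner functions $\theta$ and $\theta'$, we have $\mathcal K_{\theta\theta'}=\mathcal K_\theta\oplus\theta\mathcal K_{\theta'}$. If $\gamma$ is rational and inner, then $\gamma^\star\gamma=1$. A rational $f\in H_2$ is in $\mathcal K_\gamma$ if and only if $\gamma^\star f$ has no poles in the closed left half plane.

**A2** With the notation of (3.4), $\mathcal K_b=\{p/\chi:\deg p<m\}$. The functions $e_{\lambda_j}\prod_{i<j}b_{\lambda_i}$ are an orthonormal basis. So, by the Cauchy–Schwarz inequality, any $f\in\mathcal K_b$ satisfies
$$|f(\mathrm i\omega)|^2\le\|f\|^2\sum_j|e_{\lambda_j}(\mathrm i\omega)|^2\le2\Theta\|f\|^2.$$
If all $\mu_j$ are real, then equality holds at $\omega=0$ for some real $f\ne0$.

**A3** Let $\Pi_+$ be the orthogonal projection onto $H_2$ from $L_2$ of the imaginary axis. Let $A$ be Hurwitz and let $F\in H_\infty$ be rational. Then $(F^\star(s)I-F^\star(A))(sI-A)^{-1}$ is strictly proper and has no poles in the closed left half plane. Hence
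$$\Pi_+\big(F^\star(s)(sI-A)^{-1}\big)=(sI-A)^{-1}F^\star(A).$$

**A4** A rational $a\in H_\infty$ with no zeros in $\mathbb C_+$ is outer, so $aH_2$ is dense in $H_2$.

## B State-space systems

**B1** The *observable part* of (2.1) is the system induced on the quotient of $\mathbb C^m$ by $\bigcap_j\ker CA^j$. It has the same $S$, $f_x$ and $E(x)$, and its storage matrices lift to storage matrices of (2.1). Its state matrix is Hurwitz if and only if $C(sI-A)^{-1}$ has no poles in the closed right half plane.

**B2** Let (2.1) be strictly contractive. By the strict bounded-real lemma (Zhou et al., 1996, Corollary 13.24), there are matrices $X\ge0$, $L$ and $W$ such that $W$ is invertible, $A_c:=A-BW^{-1}L$ is Hurwitz, and
$$2\Re\big(x^*X(Ax+Bu)\big)=|u|^2-|Cx+Du|^2-|Lx+Wu|^2$$
for all $x$ and $u$. No minimality is needed. The complex case follows by separating real and imaginary parts, since the stabilizing solution is unique.

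For $u\in H_2$, integration gives $\|y\|^2-\|u\|^2=x(0)^*Xx(0)-\|w\|^2$, where $w=Lx+Wu$. The feedback $u=-W^{-1}Lx$ makes $w=0$. So it is optimal, and $E(x)=x^*Xx$.

**B3** Let (2.1) be contractive, and let $0<\rho<1$. Replacing $(C,D)$ by $(\rho C,\rho D)$ gives a strictly contractive system with the same $A$. Its energies satisfy $E^\rho_\theta\le E_\theta$. Also, $E^\rho\uparrow E$ as $\rho\uparrow1$, because this holds for the energy extracted by each fixed input on each fixed interval. If $E$ is finite, then the matrices $X^\rho$ of note B2 increase to a matrix $X_-$ that satisfies (2.2).

This also proves Lemma 1. A passive system has $f_x\in H_2$ for all $x$ (take $u=0$) and $\|S\|_\infty\le1$ (take $x=0$ and scale $u$). So its observable part is contractive, and the preceding argument applies. Conversely, integrating (2.2) gives $E(x)\le x^*Xx$ for every storage matrix $X\ge0$.

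**B4** The *dual* of (2.1) is the system $(A^*,C^*,B^*,D^*)$. The adjoint of the map $(x(0),u)\mapsto(x(T),y)$ is the corresponding map for the dual system, with the signals reversed in time. The same holds for $r$ steps of (3.1), with $\lambda$ replaced by $\bar\lambda$.

For $\alpha>0$, (4.4) says that $(\sqrt\beta x_0,u)\mapsto(\sqrt\alpha x_r,y)$ is a contraction. Taking adjoints gives (4.4) for the dual system, with constants $(1/\beta,1/\alpha)$. Similarly, suppose that the dual system has available energy at most $|p|^2/\alpha_1$ at each state $p$. Then the map from $p/\sqrt{\alpha_1}$ and its input to its output on $[0,T]$ is a contraction. The adjoint is the map $u\mapsto(\sqrt{\alpha_1}x(T),y)$ for (2.1) with $x(0)=0$, which is therefore also a contraction.

**B5** For a real passive system and a real initial state, the suprema defining $E_T$ and $E_{b^N}$ can be taken over real inputs. The imaginary part of an input generates a trajectory from the zero state, and its contribution is not positive.
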